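\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}}{\hfill\qed\par\medskip}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Beyond First Order in the Tsallis-to-KL Limit: Radius of Convergence and Sharp Error Estimates for Bounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expansion in powers of $q-1$ of Tsallis-regularized optimal transport, and of the Tsallis information projection, around the Kullback--Leibler (KL) problem. Our results concern the worst case over all marginals and all costs with $0\le c\le \ep L$, where $\ep$ is the regularization parameter and $L$ is large. Suguro and Yachimura bounded the error of both values by $O(Le^{5L})\,\ep(q-1)$. We determine the best remainder constant at every order $k$, up to factors depending only on $k$. It is $L^2$ for $k=1$ and $L^4$ for $k=2$. For every $k\ge3$ it is exponential: $L^ke^{(k-2)L/3}$ for the regularized value and $e^{(k-2)L/3}$ for the projection value. We also find the best constants for the minimizers in total variation, where exponential growth begins at $k=2$. Finally, both expansions converge near $q=1$, and their worst-case radii of convergence are of exact order $L^{-1}e^{-L/3}$ and $e^{-L/3}$. The exponential lower bounds come from an explicit finite problem whose value has a complex singularity exponentially close to $q=1$.
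\end{abstract}

\section{Introduction}\label{intro}

Penalizing a transport plan by its Kullback--Leibler (KL) divergence is the standard way to make optimal transport smooth and computable \cite{Cuturi,Nutz}. The Tsallis divergences place this penalty in a family indexed by a parameter $q$, with KL at $q=1$ \cite{Muzellec}. It is natural to treat the Tsallis problem as a perturbation of the KL problem, and to ask how far the perturbation can be carried.

We first recall the problems. Let $(X_1,\mu_1)$ and $(X_2,\mu_2)$ be Polish probability spaces, let $m=\mu_1\otimes\mu_2$, and let $\Pi$ be the set of couplings of $\mu_1$ and $\mu_2$. For a nonnegative $c\in C_b(X_1\times X_2)$ and $\ep>0$, the KL-regularized value is
\begin{equation*}
\mathrm{OT}_\ep=\inf_{\pi\in\Pi}\left\{\int c\,d\pi+\ep\,\mathrm{KL}(\pi,m)\right\}
=\ep\inf_{\pi\in\Pi}\mathrm{KL}(\pi,e^{-c/\ep}m).
\end{equation*}
For $1<q\le2$, the Tsallis divergence is
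\begin{equation*}
D_q(\pi,\nu)=\frac1{q-1}\int\left[\left(\frac{d\pi}{d\nu}\right)^q-\frac{d\pi}{d\nu}\right]d\nu
\end{equation*}
if $\pi\ll\nu$, and $+\infty$ otherwise. The two formulas for $\mathrm{OT}_\ep$ now lead to different problems, the regularized problem and the information projection:
\begin{equation*}
\mathrm{OT}_{q,\ep}=\inf_{\pi\in\Pi}\left\{\int c\,d\pi+\ep D_q(\pi,m)\right\},\qquad
\mathrm{IP}_{q,\ep}=\ep\inf_{\pi\in\Pi}D_q(\pi,K_{q,\ep}),
\end{equation*}
where $K_{q,\ep}=(1+(q-1)c/\ep)^{-1/(q-1)}m$.

Suguro and Yachimura \cite{SY} showed that each problem has a unique minimizer, and that the minimizer of $\mathrm{OT}_{q,\ep}$ converges narrowly to the KL minimizer as $q\downarrow1$. If $\|c\|_\infty\le\ep L$ with $L\ge1$, their Theorems 1.4 and 1.5 give, with an absolute constant $C$,
\begin{equation}\label{eq;SY}
|\mathrm{OT}_{q,\ep}-\mathrm{OT}_\ep|+|\mathrm{IP}_{q,\ep}-\mathrm{OT}_\ep|\le C\ep Le^{5L}(q-1).
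\end{equation}

Several neighboring questions have been studied. Bresch and Stein \cite{BS} proved convergence of R\'enyi-regularized transport to the KL problem. Cardoso-Perell\'o, Gonz\'alez-Sanz and Nutz \cite{CGN} obtained sharp asymptotics as $\ep\downarrow0$ for fixed $q$, and compared them with the KL asymptotics as $q\downarrow1$. Carlier, Pegon and Tamanini \cite{CPT} proved that $\mathrm{OT}_\ep$ is analytic in $\ep$ for compactly supported marginals, by the implicit function method of Carlier and Laborde \cite{CL}. First-order stability of the KL problem with respect to its data is treated in \cite{DLP,EN}. We are not aware of earlier results on the size of the higher-order terms in $q-1$ or on the radius of convergence.

The aim of this paper is to determine how far \eqref{eq;SY} can be improved, both in its constant and in its order. We show that the exponential constant can be removed up to order two and no further.

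To treat both problems together, put $a=q-1\in(0,1]$ and
\begin{equation*}
V_0(a)=\ep^{-1}\mathrm{OT}_{1+a,\ep},\qquad V_1(a)=\ep^{-1}\mathrm{IP}_{1+a,\ep},\qquad V_0(0)=V_1(0)=\ep^{-1}\mathrm{OT}_\ep .
\end{equation*}
For $\theta\in\{0,1\}$, let $\rho_\theta(a)$ be the density with respect to $m$ of the minimizer associated with $V_\theta(a)$. Let $\cD_L$ be the class of all data $(X_1,\mu_1,X_2,\mu_2,c,\ep)$ as above with $0\le c\le\ep L$, and set
\begin{equation*}
r_0=L^{-1}e^{-L/3},\qquad r_1=e^{-L/3}.
\end{equation*}
The first theorem identifies $r_\theta$ as the order of the worst-case radius of convergence.

\begin{thm}\label{thm;radius}
There are absolute constants $L_0,\kappa,C>0$ such that the following hold for $L\ge L_0$ and $\theta\in\{0,1\}$.
\begin{itemize}
\item[\rm(i)] For all data in $\cD_L$, the function $V_\theta$ and the $L^\infty(m)$-valued map $\rho_\theta$ extend holomorphically from $[0,L^{-3})$ to
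\begin{equation*}
\Omega=\{a\in\C:\ |\re a|<L^{-3},\ |\im a|<\kappa r_\theta\}.
\end{equation*}
In particular, their Taylor series at $0$ converge for $|a|<\kappa r_\theta$.
\item[\rm(ii)] There are data in $\cD_L$, on finite spaces, for which the Taylor series of $V_\theta$ at $0$ has radius of convergence at most $Cr_\theta$.
\end{itemize}
\end{thm}

Next, for an integer $k\ge1$, consider the best constants in the error estimates of order $k$:
\begin{align*}
E_{k,\theta}(L)&=\sup_{\cD_L}\ \sup_{0<a\le1}\ a^{-k}\,\Bigl|V_\theta(a)-\sum_{j=0}^{k-1}\frac{a^j}{j!}V_\theta^{(j)}(0)\Bigr|,\\
F_{k,\theta}(L)&=\sup_{\cD_L}\ \sup_{0<a\le1}\ a^{-k}\,\Bigl\|\rho_\theta(a)-\sum_{j=0}^{k-1}\frac{a^j}{j!}\rho_\theta^{(j)}(0)\Bigr\|_{L^1(m)} .
\end{align*}
Thus \eqref{eq;SY} says that $E_{1,\theta}(L)\le CLe^{5L}$. We write $A\asymp B$ if $C_k^{-1}B\le A\le C_kB$ for all $L\ge L_k$, where $C_k$ and $L_k$ depend only on $k$. The next two theorems determine all these constants, first for the values and then for the minimizers.

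\begin{thm}\label{thm;value}
Let $\theta\in\{0,1\}$. Then $E_{1,\theta}(L)\asymp L^2$ and $E_{2,\theta}(L)\asymp L^4$. For every $k\ge3$,
\begin{equation*}
E_{k,0}(L)\asymp L^ke^{(k-2)L/3},\qquad E_{k,1}(L)\asymp e^{(k-2)L/3}.
\end{equation*}
\end{thm}

\begin{thm}\label{thm;plan}
Let $\theta\in\{0,1\}$. Then $F_{1,\theta}(L)\asymp L^2$. For every $k\ge2$,
\begin{equation*}
F_{k,0}(L)\asymp L^ke^{(k-1)L/3},\qquad F_{k,1}(L)\asymp e^{(k-1)L/3}.
\end{equation*}
\end{thm}

The barrier at order two persists for fractional orders and for coefficients other than the Taylor coefficients.

\begin{cor}\label{cor;barrier}
Let $\theta\in\{0,1\}$, let $d\ge0$ be an integer, let $s>2$, and let $L$ be large in terms of $d$. Suppose that for all data in $\cD_L$ there is a polynomial $p$ of degree at most $d$, which may depend on the data, with $|V_\theta(a)-p(a)|\le Ba^s$ on $(0,1]$. Then, with $C_d$ depending only on $d$,
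\begin{equation*}
B\ge C_d^{-1}L^{(1-\theta)s}e^{(s-2)L/3}.
\end{equation*}
\end{cor}

All these statements are about the worst case in $\cD_L$. The data giving the exponential lower bounds depend on $L$, and their number of atoms is of order $e^{L/3}$. We claim no lower bound for a fixed cost and fixed marginals as $\ep\downarrow0$.

The three polynomial upper bounds follow from a standard strong convexity argument; compare the stability estimates in \cite{EN}. The exponential estimates are the main content of the paper. For the upper bounds, we observe that the imaginary part of a complex solution of the optimality system solves a real least-squares problem. We estimate that problem by cutting along level sets, a technique used for electrical flows in \cite{KM,FKPS}. Those works assume expansion of the graph, whereas we use the product structure of the KL plan. For the lower bounds, we build a plan concentrated on a long path. A change of $q$ makes the potentials drift along the path, and a light edge joining its endpoints responds nonlinearly to the accumulated drift.

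Section~\ref{pre} sets up the optimality system. Section~\ref{sec;hol} proves Theorem~\ref{thm;radius}(i), and Section~\ref{sec;upper} proves the upper bounds in Theorems~\ref{thm;value} and~\ref{thm;plan}. Section~\ref{sec;lower} constructs the examples and completes the proofs.

\section{Preliminaries}\label{pre}

After dividing $c$ by $\ep$, we may assume that $\ep=1$ and $0\le c\le L$. We fix $\theta$, drop it from the notation, and put
\begin{equation*}
N=e^{L/3},\qquad \Lambda=L^{1-\theta},\qquad r=r_\theta=(\Lambda N)^{-1}.
\end{equation*}
Throughout, $L$ exceeds a large absolute constant. The letter $C$ and the constants in $O(\cdot)$ are absolute, and $C_k$ depends only on $k$. Pointwise statements hold $m$-almost everywhere.

\subsection{Basic properties of the integrands}

For $\pi=\rho m$ we have $D_q(\pi,K_{q,1})=D_q(\pi,m)+\int c\rho^q\,dm$, as noted in \cite{SY}. Hence $V(a)$ is the minimum of $\int f(a,\rho)\,dm$ over densities of couplings, where
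\begin{equation*}
f(a,\rho)=c\rho+(1+\theta ac)\frac{\rho^{1+a}-\rho}{a},\qquad f(0,\rho)=c\rho+\rho\log\rho .
\end{equation*}
Write $\rho=e^\ell$ and $G=f_\rho$, with subscripts denoting partial derivatives. Both $f$ and $G$ are entire functions of $(a,\ell)$, and
\begin{equation}\label{eq;G}
G(a,\ell)=(1-\theta)c+\frac{(1+a)(1+\theta ac)e^{a\ell}-1}{a},\qquad G_\ell=(1+a)(1+\theta ac)e^{a\ell}.
\end{equation}
In particular, $f_{\rho\rho}=G_\ell/\rho$ and $f_{\rho\rho\rho}=(a-1)G_\ell/\rho^2$. At $a=0$,
\begin{equation*}
f_a=\rho\bigl(\tfrac12\ell^2+\theta c\ell\bigr),\qquad G=c+\ell+1,\qquad G_a=H(\ell):=\tfrac12\ell^2+\ell+\theta c(\ell+1).
\end{equation*}
For complex arguments with $|\ell|\le6L$ and $|a|\le2/L$, we have $|f/\rho|+|G|\le CL$ and $|G_\ell|\le C$. Cauchy's estimates therefore give, for $|\ell|\le6L$, $|a|\le1/L$ and $0\le j\le3$,
\begin{equation}\label{eq;sizes}
|\partial_a^jf|\le CL^{j+1}|\rho|,\qquad |\partial_a^jG|\le CL^{j+1},\qquad |G_{a\ell}|\le CL,\qquad |G_\ell-1|\le C|a|L .
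\end{equation}

\subsection{The Schr\"odinger system and its derivatives}

Let $\cA\subset L^\infty(m;\C)$ be the space of additive functions $(u\oplus v)(x,y)=u(x)+v(y)$ with bounded $u$ and $v$. Let $\cZ$ be the space of $h\in L^\infty(m;\C)$ with $\int h\,d\mu_1=0$ and $\int h\,d\mu_2=0$. The operator
\begin{equation*}
Qh=\int h\,d\mu_1+\int h\,d\mu_2-\int h\,dm
\end{equation*}
projects onto $\cA$ and has kernel $\cZ$. Both spaces are closed under conjugation, and $\int gh\,dm=0$ for $g\in\cA$ and $h\in\cZ$. We study the system
\begin{equation}\label{eq;S}
G(a,\ell)\in\cA,\qquad e^\ell-1\in\cZ,\qquad \ell\in L^\infty(m;\C).
\end{equation}
If $0\le a\le1$ and $\ell$ is a real solution, then $e^\ell=\rho(a)$. Indeed, $f(a,\cdot)$ is strictly convex, and $\int G(a,\ell)(\tilde\rho-e^\ell)\,dm=0$ for the density $\tilde\rho$ of any coupling.

For a bounded cost, the KL minimizer has density $e^{u\oplus v-c}$ with bounded $u$ and $v$; see \cite{DMG,Nutz}. We write this density as $\rho^*=e^{\ell^*}$. Thus $\ell^*$ solves \eqref{eq;S} at $a=0$.

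\begin{lem}\label{lem;pot}
Let $e^{u\oplus v-\tilde c}$ be the density of a coupling, where $u,v$ are real and bounded and $-1\le\tilde c\le L+1$. Normalize $u,v$ so that $\int e^u\,d\mu_1=\int e^v\,d\mu_2$. Then
\begin{equation*}
|u(x)+v(y)|\le2L+3,\qquad |u(x)-v(y)|\le L+2 .
\end{equation*}
In particular, $|\ell^*|\le4L$.
\end{lem}

\begin{pf}{Lemma \ref{lem;pot}}
Let $Z$ be the common integral. The total mass is one, so $-1\le2\log Z\le L+1$. The marginal condition $e^{-u}=\int e^{v-\tilde c}\,d\mu_2$ gives $-1\le u+\log Z\le L+1$, and the same holds for $v$.
\end{pf}

\begin{lem}\label{lem;LM}
Let $b\in L^\infty(m;\C)$ satisfy $\re b\ge b_0>0$. For each $h\in L^\infty(m;\C)$ there is a unique $g\in\cA$ with $bg-h\in\cZ$. The norm of $h\mapsto g$ on $L^\infty$ is bounded in terms of $b_0$ and $\|b\|_\infty$.
\end{lem}

\begin{pf}{Lemma \ref{lem;LM}}
Apply the Lax--Milgram theorem on the closed subspace of additive functions in $L^2(m)$. It gives a unique $g=\phi\oplus\psi$ such that $bg-h$ has zero marginals. With $\int\psi\,d\mu_2=0$, we have $\|\phi\|_2^2+\|\psi\|_2^2=\|g\|_2^2\le b_0^{-2}\|h\|_\infty^2$. The identity $\phi\int b\,d\mu_2=\int(h-b\psi)\,d\mu_2$ then bounds $\|\phi\|_\infty$, and $\psi$ is treated in the same way.
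\end{pf}

Suppose that $\ell(a)$ is a holomorphic family of solutions of \eqref{eq;S}. Put $\rho=e^\ell$ and $V=\int f(a,\rho)\,dm$, and denote $d/da$ by a dot. All derivatives of $\rho$ lie in $\cZ$, while $G$ and $G_a+G_\ell\dot\ell$ lie in $\cA$. Products of these two kinds of functions have integral zero, so the chain rule gives
\begin{align}
V'&=\int f_a\,dm,\qquad V''=\int\bigl(f_{aa}-\rho G_\ell\dot\ell^2\bigr)\,dm,\label{eq;V12}\\
V'''&=\int\Bigl(f_{aaa}+\rho\bigl[3G_{aa}\dot\ell+3G_{a\ell}\dot\ell^2-(1-a)G_\ell\dot\ell^3\bigr]\Bigr)\,dm.\label{eq;V3}
\end{align}
In \eqref{eq;V3}, the terms that drop out are $3(G_a+G_\ell\dot\ell)\ddot\rho$ and $G\dddot\rho$. These formulas explain the threshold in Theorem~\ref{thm;value}. The second moment of $\dot\ell$ is always polynomial in $L$, but its third moment need not be.

\section{Holomorphic extension in the Tsallis parameter}\label{sec;hol}

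\subsection{A weighted estimate for the projection onto additive functions}

The following estimate produces the exponent $1/3$. The weight $J$ is needed to obtain the exact powers of $L$.

\begin{prop}\label{prop;proj}
Let $u,v$ be real and bounded, with $\int e^u\,d\mu_1=\int e^v\,d\mu_2$ and $|u(x)-v(y)|\le L+2$. Let $\gamma$ be a measure, with marginals $\gamma_1,\gamma_2$, such that
\begin{equation*}
\tfrac12e^{u\oplus v-c}m\le\gamma\le2e^{u\oplus v-c}m,\qquad \tfrac12\mu_i\le\gamma_i\le2\mu_i\quad(i=1,2).
\end{equation*}
Let $P$ be the orthogonal projection of $L^2(\gamma)$ onto the additive functions, and put $J(x,y)=c(x,y)+|u(x)-v(y)|$. If $h$ is real and $|h|\le(1+J)^2$, then
\begin{equation*}
\|h-Ph\|_{L^p(\gamma)}\le CN^{1-2/p}\qquad(3\le p\le\infty).
\end{equation*}
\end{prop}

\begin{pf}{Proposition \ref{prop;proj}}
Note that $J\le2L+2$. We claim that if $0\le j\le2L+2$, $|h|\le1$, and $h=0$ on $\{J<j\}$, then
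\begin{equation}\label{eq;claim}
\|Ph\|_\infty\le CR,\qquad R=Ne^{-j/9}.
\end{equation}
Since also $\|Ph\|_{L^2(\gamma)}\le C$, the claim gives $\|Ph\|_{L^p(\gamma)}\le CN^{1-2/p}e^{-j/27}$ for $p\ge3$. For a general $h$, apply this to $(2+j)^{-2}h\mathbf 1_{\{j\le J<j+1\}}$ and sum over the integers $j$. As $\|h\|_{L^p(\gamma)}\le CL^2\le CN^{1/3}$, the proposition follows.

To prove the claim, write $Ph=\phi(x)-\psi(y)$. The functions $\phi,\psi$ are bounded by Lemma~\ref{lem;LM}. Let $Z=\int e^u\,d\mu_1$. Let $\alpha$ and $\beta$ be the images of $e^u\mu_1$ under $\phi$ and of $e^v\mu_2$ under $\psi$, and put
\begin{equation*}
s(t)=(\alpha+\beta)([t-5,t+5]),\qquad S(t)=Z^{-1}(\alpha+\beta)((t,\infty)).
\end{equation*}
Define the pairs crossing the level $t$, and the flux across it, by
\begin{equation*}
\Sigma_t=\{\psi\le t<\phi\}\cup\{\phi\le t<\psi\},\qquad I(t)=\int_{\Sigma_t}|\phi-\psi|\,d\gamma .
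\end{equation*}

First, we bound the flux from above. Testing $h-Ph$ against the additive function $\mathbf 1_{\{\phi>t\}}-\mathbf 1_{\{\psi>t\}}$ gives $I(t)\le\int_{\Sigma_t}|h|\,d\gamma$. The pairs with $|\phi-\psi|>2$ contribute at most $I(t)/2$ to this integral. Hence
\begin{equation}\label{eq;flux1}
I(t)\le2\gamma(B_t\cap\{J\ge j\}),\qquad B_t=B_t^1\times B_t^2=\{|\phi-t|\le2\}\times\{|\psi-t|\le2\}.
\end{equation}
Fix $t$ and write $s=s(t)$. Since $c\ge0$, the set $\{|\phi-t|\le5\}\times\{|\psi-t|\le5\}$ has $\gamma$-mass at most $2s^2$. By \eqref{eq;flux1}, $I(t\pm3)\le4s^2$. A pair with $x\in B_t^1$ and $|\psi(y)-t|>5$ lies in $\Sigma_{t-3}\cup\Sigma_{t+3}$ and has $|\phi-\psi|\ge3$. Thus $\gamma_1(B_t^1)\le Cs^2$, and by symmetry
\begin{equation}\label{eq;mass}
\mu_1(B_t^1)+\mu_2(B_t^2)\le Cs^2 .
\end{equation}
Suppose that $s>0$, and put $\lambda=e^{j/3}$. Each of the following subsets of $B_t$ has $\gamma$-mass at most $Cs^2/\lambda$.
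\begin{itemize}
\item The set where $c\ge j/3$, because $d\gamma/dm\le2\lambda^{-1}e^{u\oplus v}$ there.
\item The set where $e^u\ge\lambda/s$, because $\mu_1(B_t^1\cap\{e^u\ge\lambda/s\})\le s^2/\lambda$ by Markov's inequality.
\item The set where $e^u\le1/(\lambda s)$, because its mass is at most $2(\lambda s)^{-1}\mu_1(B_t^1)\,s$ and \eqref{eq;mass} applies.
\item The two corresponding sets for $v$.
\end{itemize}
On the rest of $B_t$, each of $c$, $|u+\log s|$ and $|v+\log s|$ is less than $j/3$, so that $J<j$. Therefore
\begin{equation}\label{eq;flux2}
I(t)\le Ce^{-j/3}s(t)^2 .
\end{equation}
This also holds when $s(t)=0$, since $B_t$ is then a null set.

Next, we bound the flux from below, using $\gamma\ge\frac12e^{-L}(e^u\mu_1)\otimes(e^v\mu_2)$. Choose a median of $\alpha$ and a median of $\beta$, and label them $t_-\le t_+$. For $t_-<t<t_+$, count the pairs with one value at most $t_-$ and the other at least $t_+$. For $t>t_+$, count the pairs with one value at most $t_+$ and the other greater than $t$. This gives, respectively,
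\begin{equation*}
I(t)\ge\tfrac18e^{-L}Z^2(t_+-t_-)\quad\text{and}\quad I(t)\ge\tfrac14e^{-L}Z^2(t-t_+)S(t).
\end{equation*}
Since $R^3=e^{L-j/3}$, comparison with \eqref{eq;flux2} yields
\begin{equation}\label{eq;ode}
CR^{3/2}\,\frac{s(t)}Z\ge
\begin{cases}
(t_+-t_-)^{1/2}, & t_-<t<t_+,\\
(t-t_+)^{1/2}S(t)^{1/2}, & t>t_+ .
\end{cases}
\end{equation}
As $\int_\R s\,dt=20Z$, the first case gives $t_+-t_-\le CR$. For $i\ge0$, let
\begin{equation*}
t_i=\min\{t\ge t_+:S(t)\le2^{-i}\},
\end{equation*}
so that $t_0=t_+$. We have $S>2^{-i-1}$ on $(t_i,t_{i+1})$, and $\int_{t_i+5}^\infty s\,dt\le10Z2^{-i}$. Integrating \eqref{eq;ode} over $(t_i+5,t_{i+1})$, when this interval is nonempty, gives $t_{i+1}-t_i\le5+CR2^{-i/3}$. Thus
\begin{equation}\label{eq;ti}
t_i\le t_++5i+CR .
\end{equation}

Finally, we show that $O(L)$ steps reach the top. Let $T$ be the larger of the essential suprema of $\phi$ and $\psi$. By symmetry, assume it is that of $\phi$. For almost every $x$, the function $\phi(x)-\psi-h$ has mean zero under the conditional law $\gamma(dy\,|\,x)$. Take such an $x$ with $\phi(x)>T-1$. The nonnegative function $T-\psi$ then has conditional mean at most $2$, so $\gamma(\psi>T-4\,|\,x)\ge\frac12$. Since $\gamma(dy\,|\,x)\le4e^LZ^{-1}e^v\mu_2(dy)$, we obtain $S(T-4)\ge e^{-L}/8$. Hence $T-4<t_i$ for some $i\le CL$, and \eqref{eq;ti} gives $T\le t_++C(R+L)$.

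The same argument for $-h$ shows that $\phi,\psi\ge t_--C(R+L)$. Since $R\ge e^{(L-2)/9}\ge L/C$, this proves \eqref{eq;claim}.
\end{pf}

\subsection{Continuation of the solution}

Let $\mathcal U$ be the set of $\ell\in L^\infty(m;\C)$ with $\|\re\ell\|_\infty<5L$ and $\|\im\ell\|_\infty<\frac12$. We take $\kappa\le1$, so that $|a|\le2L^{-3}$ on $\Omega$.

\begin{prop}\label{prop;apriori}
If $\kappa$ is a sufficiently small absolute constant, then every solution $\ell=\xi+i\eta\in\mathcal U$ of \eqref{eq;S} with $a\in\Omega$ satisfies
\begin{equation*}
\|\xi\|_\infty\le4L,\qquad \|\eta\|_{L^p(e^\xi m)}\le\tfrac14N^{-2/p}\quad(3\le p\le\infty).
\end{equation*}
\end{prop}

\begin{pf}{Proposition \ref{prop;apriori}}
We first take real parts in \eqref{eq;S}. Write $w=\re G(a,\ell)-1=u\oplus v$, with $\int e^u\,d\mu_1=\int e^v\,d\mu_2$. By \eqref{eq;sizes},
\begin{equation}\label{eq;xi}
\xi=w-c+O(L^{-1}).
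\end{equation}
The function $e^\xi\cos\eta$ is the density of a coupling, and it equals $e^{w-\tilde c}$ with $|\tilde c-c|\le1$. Lemma~\ref{lem;pot} gives $|w|\le2L+3$ and $|u(x)-v(y)|\le L+2$. Hence $|\xi|\le4L$.

We next take imaginary parts. The function $G(\re a,\xi)$ is real. Integrating along the segment from $(\re a,\xi)$ to $(a,\ell)$, we get
\begin{equation*}
\im G(a,\ell)=b\eta+(\im a)h_0,
\end{equation*}
where $b$ and $h_0$ are the averages of $\re G_\ell$ and $\re G_a$ on the segment. By \eqref{eq;sizes}, $b=1+O(L^{-2})$ and $G_a=H+O(1)$ there. Moreover, $\re H(\xi+iy)=H(\xi)-y^2/2$ for real $y$. Together with \eqref{eq;xi}, this gives $h_0=H(w-c)+O(1)$. Now
\begin{equation}\label{eq;H}
H(w-c)=(u^2+u)\oplus(v^2+v)-\tfrac12(u(x)-v(y))^2+(\tfrac12-\theta)c^2-(1-\theta)c(w+1).
\end{equation}
Thus $h_0$ differs by an element of $\cA$ from a real function $h$ with $|h|\le C\Lambda(1+J)^2$. The last term of \eqref{eq;H} is absent for the information projection, which is why $r_0$ and $r_1$ differ by a factor $L$.

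The first condition in \eqref{eq;S} now gives $b\eta+(\im a)h\in\cA$. The second gives $e^\xi\sin\eta\in\cZ$. This says that $b\eta$ is orthogonal to the additive functions in $L^2(\gamma)$, where
\begin{equation*}
\gamma=b^{-1}e^\xi\,\frac{\sin\eta}{\eta}\,m
\end{equation*}
and the quotient equals $1$ at $\eta=0$. Therefore $b\eta=-(\im a)(h-Ph)$. The measure $\gamma$ is within a factor $2$ of both $e^{w-c}m$ and the coupling $e^\xi\cos\eta\,m$. Proposition~\ref{prop;proj} applies and gives
\begin{equation*}
\|\eta\|_{L^p(e^\xi m)}\le C|\im a|\Lambda N^{1-2/p}\le C\kappa N^{-2/p}.
\end{equation*}
It remains to choose $\kappa$ with $C\kappa\le\frac14$.
\end{pf}

\begin{pf}{Theorem \ref{thm;radius}(i)}
The system \eqref{eq;S} is the equation $\Phi(a,\ell)=0$, where
\begin{equation*}
\Phi(a,\ell)=(1-Q)G(a,\ell)+Q(e^\ell-1).
\end{equation*}
This map is holomorphic from $\C\times L^\infty$ to $L^\infty$ and bounded on bounded sets. The linearized equation $\Phi_\ell z=h$ is equivalent to
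\begin{equation*}
G_\ell z=(1-Q)h+g,\qquad g\in\cA,\qquad bg+b(1-Q)h-h\in\cZ,
\end{equation*}
where $b=e^\ell/G_\ell$. On $\Omega\times\mathcal U$ we have $\re b\ge\frac12e^{-5L}$ and $|b|\le2e^{5L}$. By Lemma~\ref{lem;LM}, $\Phi_\ell$ is invertible there, with inverse bounded in terms of $L$.

By Proposition~\ref{prop;apriori}, each solution in $\Omega\times\mathcal U$ has distance at least $\frac14$ from the complement of $\mathcal U$. The implicit function theorem therefore extends it to a locally unique holomorphic family of solutions in $\mathcal U$, on a disc whose radius depends only on $L$. Hence the family through $(0,\ell^*)$ can be continued along every path in $\Omega$. Since $\Omega$ is simply connected, we obtain a holomorphic solution $\ell:\Omega\to\mathcal U$.

Local uniqueness and the identity theorem give $\ell(\bar a)=\overline{\ell(a)}$. Thus $\ell(a)$ is real for real $a$, and $e^{\ell(a)}=\rho(a)$ for $0\le a<L^{-3}$. The maps $e^{\ell(a)}$ and $\int f(a,e^{\ell(a)})\,dm$ are the required extensions.
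\end{pf}

\section{Error estimates of every order}\label{sec;upper}

\subsection{Estimates for the derivatives}

\begin{prop}\label{prop;der}
For $0\le a_0\le\frac12L^{-3}$,
\begin{gather*}
|V'(a_0)|\le CL^2,\qquad |V''(a_0)|\le CL^4,\qquad |V^{(k)}(a_0)|\le C_kr^{-k}N^{-2}\quad(k\ge3),\\
\|\rho'(a_0)\|_{L^1(m)}\le CL^2,\qquad \|\rho^{(k)}(a_0)\|_{L^1(m)}\le C_kr^{-k}N^{-1}\quad(k\ge2).
\end{gather*}
\end{prop}

\begin{pf}{Proposition \ref{prop;der}}
The disc $|a-a_0|<\kappa r$ lies in $\Omega$. Write $\|\cdot\|_p$ for the norm of $L^p(|\rho(a)|m)$; this measure has mass at most $2$. The derivative of a holomorphic function is recovered from its imaginary part by
\begin{equation*}
\dot\ell(a)=\frac1\pi\oint_{|a'-a_0|=\varrho}\frac{\im\ell(a')}{(a'-a)^2}\,da'\qquad(|a-a_0|<\varrho<\kappa r).
\end{equation*}
Take $\varrho=\frac34\kappa r$. On the disc $|a-a_0|\le\frac12\kappa r$ we get $\|\dot\ell\|_\infty\le C/r$, and hence $\|\ell(a)-\ell(a_0)\|_\infty\le C$. The measures $|\rho(a)|m$ are therefore comparable on this disc, with absolute constants. Taking $\varrho=\frac12\kappa r$ and using Proposition~\ref{prop;apriori}, we obtain
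\begin{equation}\label{eq;Lp}
\|\dot\ell\|_p\le Cr^{-1}N^{-2/p}\qquad(p=3,4,\ \ |a-a_0|\le\tfrac14\kappa r).
\end{equation}

We also use the energy inequality
\begin{equation}\label{eq;energy}
\rho z\in\cZ,\quad G_\ell z+h\in\cA\qquad\Longrightarrow\qquad\|z\|_2\le2\|h\|_2 .
\end{equation}
It follows from $\int(G_\ell z+h)\overline{\rho z}\,dm=0$ and $\re(G_\ell\bar\rho)\ge|\rho|/2$. With $z=\dot\ell$ and $h=G_a$, it gives $\|\dot\ell\|_2\le CL^2$. The three polynomial bounds follow from this, \eqref{eq;sizes} and \eqref{eq;V12}.

Differentiating \eqref{eq;S} twice shows that \eqref{eq;energy} also applies to
\begin{equation*}
z=\ddot\rho/\rho,\qquad h=G_{aa}+2G_{a\ell}\dot\ell+(a-1)G_\ell\dot\ell^2 .
\end{equation*}
By \eqref{eq;Lp} and \eqref{eq;V3}, on the disc $|a-a_0|\le\frac14\kappa r$ we have
\begin{align*}
\|\ddot\rho\|_{L^1(m)}&\le C\bigl(L^3+\|\dot\ell\|_4^2\bigr)\le Cr^{-2}N^{-1},\\
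|V'''|&\le C\bigl(L^5+\|\dot\ell\|_3^3\bigr)\le Cr^{-3}N^{-2}.
\end{align*}
Cauchy's estimates on this disc give the bounds for the higher derivatives.
\end{pf}

\subsection{Error estimates for the values and the minimizers}

\begin{pf}{the upper bounds in Theorems \ref{thm;value} and \ref{thm;plan}}
For $0\le a\le1$ we have $0\le V(a)\le L$, since $m$ is a competitor. Put $\Delta=\|\rho(a)-\rho^*\|_{L^1(m)}\le2$.

We first treat $E_{1,\theta}$, $E_{2,\theta}$ and $F_{1,\theta}$. For $a\ge1/L$, the required estimates follow from the two bounds just stated and $|V'(0)|\le CL^2$. Let $a\le1/L$ and $\rho=\rho(a)$. For $y$ between $\rho$ and $\rho^*$,
\begin{equation*}
f_{\rho\rho}(a,y)\ge y^{a-1}\ge(\rho+\rho^*)^{a-1}\ge\frac{e^{-4}}{\rho+\rho^*}.
\end{equation*}
Moreover, $\int(\rho-\rho^*)^2/(\rho+\rho^*)\,dm\ge\Delta^2/2$, and $G(a,\ell^*)$ differs from $G(0,\ell^*)\in\cA$ by $O(aL^2)$. Taylor's formula in $\rho$ gives
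\begin{equation*}
0\ge V(a)-\int f(a,\rho^*)\,dm\ge C^{-1}\Delta^2-CaL^2\Delta .
\end{equation*}
Hence $\Delta\le CaL^2$, and the middle expression is $O(aL^2\min\{1,aL^2\})$. Since
\begin{equation*}
\int f(a,\rho^*)\,dm=V(0)+aV'(0)+O(a^2L^3),
\end{equation*}
the three estimates follow.

For the remaining orders, note that
\begin{equation*}
r^{-k}N^{-2}=L^{(1-\theta)k}e^{(k-2)L/3},\qquad r^{-k}N^{-1}=L^{(1-\theta)k}e^{(k-1)L/3}.
\end{equation*}
For $a\le\frac12L^{-3}$, Taylor's formula and Proposition~\ref{prop;der} give the result. For larger $a$ and $k\ge3$, the quotient defining $E_{k,\theta}$ is at most
\begin{equation*}
(2L^3)^k\Bigl(L+\sum_{j=1}^{k-1}|V^{(j)}(0)|\Bigr)\le C_kL^{3k+4}N^{-1}\cdot r^{-k}N^{-2}\le C_kr^{-k}N^{-2}.
\end{equation*}
In the same way, for $k\ge2$ the quotient defining $F_{k,\theta}$ is at most $C_kL^{3k+2}N^{-1}\cdot r^{-k}N^{-1}\le C_kr^{-k}N^{-1}$.
\end{pf}

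\section{Sharpness of the estimates}\label{sec;lower}

Letting $a\downarrow0$ in the definitions shows that, for all data in $\cD_L$,
\begin{equation}\label{eq;coef}
k!\,E_{k,\theta}(L)\ge|V^{(k)}(0)|,\qquad k!\,F_{k,\theta}(L)\ge\|\rho^{(k)}(0)\|_{L^1(m)}.
\end{equation}
It therefore suffices to construct data with large Taylor coefficients.

\subsection{A long path closed by a light edge}

Fix a small $\delta>0$, and let $L$ be large in terms of $\delta$. Under this convention the constants in $O(\cdot)$ remain absolute. Put $n=\lfloor(\delta e^L/16)^{1/3}\rfloor$.

Let $X_1$ and $X_2$ be the even and the odd elements of $\{0,\dots,2n-1\}$. We identify a point of $X_1\times X_2$ with an edge $e=\{i,j\}$, where $i<j$ and $j-i$ is odd. The \emph{path edges} are $\{l-1,l\}$ for $1\le l\le2n-1$, and we index them by $l$. All other edges are \emph{chords}. The chord $\{0,2n-1\}$ is denoted by $*$. Assign the weights
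\begin{equation*}
\omega_l=\begin{cases}2,&l\text{ odd},\\1,&l\text{ even},\end{cases}\qquad
\omega_*=\frac4{3n},\qquad \omega_e=\frac\delta{n^3}\quad\text{for every other chord}.
\end{equation*}
Let $d_i=\sum_{e\ni i}\omega_e$ and $W=\sum_e\omega_e=3n+O(1)$. Define $\mu_1$ and $\mu_2$ by giving the vertex $i$ the mass $d_i/W$, and define the cost by
\begin{equation*}
c_e=\log\frac{d_id_j}{\omega_e}\qquad(e=\{i,j\}).
\end{equation*}
Since $2\le d_i\le4$, we have $0\le c\le\log(16n^3/\delta)\le L$. The coupling $\omega/W$ has density $e^{w-c}$, where $w=\log W$ is a constant. It is therefore the KL minimizer, and $\ell^*=w-c$.

On the path, $c_l=\log(9/\omega_l)+O(n^{-2})$, except on the two end edges, where $c_l=O(1)$. Let $\chi(x)=x$ if $\theta=0$ and $\chi(x)=x^2/2$ if $\theta=1$. Put
\begin{equation*}
\tau=\chi(\log9)-\chi(\log\tfrac92)>0,\qquad M=nw^{1-\theta},\qquad \hat t(\zeta)=\frac{\zeta+2(e^\zeta-1)}\tau .
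\end{equation*}
Both $n/N$ and $Mr$ lie between $C^{-1}\delta^{1/3}$ and $C\delta^{1/3}$. We parametrize the complex solutions by the change $\zeta$ of the log-density on the edge $*$.

\begin{prop}\label{prop;curve}
Let $\delta$ be sufficiently small and $L$ large in terms of $\delta$. There are holomorphic functions $t(\zeta)$ and $z_e(\zeta)$ on $|\zeta|<5$, vanishing at $0$, such that $a=t/M$ and $\ell=\ell^*+z$ solve \eqref{eq;S}. They satisfy $z_*=\zeta$, $|z_e|\le6$ on chords, $z_l=O(1/n)$ on path edges, and
\begin{equation}\label{eq;curve}
t(\zeta)=\hat t(\zeta)+O(\delta),\qquad \omega_l(e^{z_l}-1)=(-1)^l\frac4{3n}\bigl(e^\zeta-1+O(\delta)\bigr).
\end{equation}
\end{prop}

\begin{pf}{Proposition \ref{prop;curve}}
For a chord $e=\{i,j\}$, let $\sigma_{el}=(-1)^{l-i-1}$ if $i<l\le j$, and $\sigma_{el}=0$ otherwise. An additive function takes arbitrary values on the path and is determined by them. More precisely, a function $g$ on the edges is additive if and only if
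\begin{equation}\label{eq;cycle}
g_e=\sum_l\sigma_{el}g_l\quad\text{for every chord }e .
\end{equation}
By duality, the second condition in \eqref{eq;S} is equivalent to
\begin{equation}\label{eq;marg}
\omega_l(e^{z_l}-1)=-\sum_{e\text{ chord}}\sigma_{el}\,\omega_e(e^{z_e}-1)\quad\text{for every }l .
\end{equation}

Let $T=2+\max_{|\zeta|\le5}|\hat t(\zeta)|$. We take $t$ and the chord values $z_e$ as unknowns, in the region $|t|\le T$, $|z_e|\le7$. We use \eqref{eq;marg} and the principal logarithm to define $z_l$. The chords other than $*$ have total weight at most $\delta/n$. This gives the second formula in \eqref{eq;curve} with $\zeta=z_*$, and
\begin{equation}\label{eq;zl}
z_l=(-1)^l\frac{4}{3n\omega_l}(e^{z_*}-1)+O(\delta/n).
\end{equation}

Divide $G$ in \eqref{eq;G} by the constant $(1+a)e^{aw}$ and subtract a constant. The first condition in \eqref{eq;S} becomes \eqref{eq;cycle} for
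\begin{equation*}
g_e=\frac{(1-\theta)c_e}{(1+a)e^{aw}}+\frac{(1+\theta ac_e)e^{a(z_e-c_e)}-1}a .
\end{equation*}
Expansion in $a=t/M=O(1/n)$ gives
\begin{equation*}
g_e=z_e+a\Bigl[-(1-\theta)(1+w)c_e+\theta c_e(z_e-c_e)+\tfrac12(z_e-c_e)^2\Bigr]+O(|a|^2L^3).
\end{equation*}
On chords this is $z_e+O(\delta)$. On path edges, $c_l=O(1)$ and $z_l=O(1/n)$, so
\begin{equation*}
g_l=z_l-\frac tn\chi(c_l)+O(\delta/n).
\end{equation*}
For a chord $e=\{i,j\}$, put $\lambda_e=(-1)^i(j-i)/(2n-1)$. Then $|\lambda_e|\le1$ and $\lambda_*=1$. Grouping consecutive path edges in pairs gives
\begin{equation*}
\sum_l\sigma_{el}\frac{(-1)^l}{\omega_l}=-\frac{3n}2\lambda_e+O(1),\qquad \sum_l\sigma_{el}\chi(c_l)=-n\tau\lambda_e+O(1).
\end{equation*}
By \eqref{eq;zl}, the system \eqref{eq;S} therefore takes the form
\begin{equation*}
z_e=\lambda_e\bigl(\tau t-2(e^{z_*}-1)\bigr)+\mathcal R_e(t,z)\quad\text{for every chord }e .
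\end{equation*}
Here the functions $\mathcal R_e$ are holomorphic, are uniformly $O(\delta)$ on the region, and vanish at $(0,0)$. After setting $z_*=\zeta$, this is the fixed point equation
\begin{equation*}
t=\hat t(\zeta)-\tau^{-1}\mathcal R_*,\qquad z_e=\lambda_e\zeta+\mathcal R_e-\lambda_e\mathcal R_*\quad(e\ne*).
\end{equation*}

For $|\zeta|<5$, the ball of radius $2$ about $(\hat t(\zeta),(\lambda_e\zeta)_{e\ne*})$ in the maximum norm lies in the region. Cauchy's estimate along complex lines shows that the right-hand side has Lipschitz constant $O(\delta)$ on the concentric closed unit ball, independently of $n$. For small $\delta$, it is a contraction of that ball into itself. The fixed point lies within $O(\delta)$ of the center. It is holomorphic in $\zeta$, being a uniform limit of holomorphic iterates, and it vanishes at $\zeta=0$.
\end{pf}

By local uniqueness, the solutions in Proposition~\ref{prop;curve} agree near $\zeta=0$ with those of Section~\ref{sec;hol}. Let $a(\zeta)=t(\zeta)/M$, and let primes on $a$, $t$ and $z$ denote $d/d\zeta$. Multiplying \eqref{eq;V3} by $(a')^3$ gives
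\begin{equation}\label{eq;Psi}
a'(\zeta)^3\,V'''(a(\zeta))=\Psi(\zeta)\quad\text{near }\zeta=0,
\end{equation}
where
\begin{equation*}
\Psi=\sum_e\frac{\omega_ee^{z_e}}W\Bigl[\frac{f_{aaa}}\rho(a')^3+3G_{aa}(a')^2z_e'+3G_{a\ell}\,a'(z_e')^2-(1-a)G_\ell(z_e')^3\Bigr]
\end{equation*}
is holomorphic on the whole disc $|\zeta|<5$.

On $|\zeta|\le4$, Cauchy's estimates give $a'=O(1/n)$, $z_l'=O(1/n)$ on path edges, and $z_e'=O(1)$ on chords. By \eqref{eq;sizes}, the path edges contribute $O(L^4n^{-3})$ to $\Psi$. On chords, the bracket equals $-(z_e')^3+O(\delta)$. The chords other than $*$ thus contribute $O(\delta n^{-2})$. Since $z_*'=1$,
\begin{equation}\label{eq;Psi2}
\Psi(\zeta)=-\frac4{9n^2}\bigl(e^\zeta+O(\delta)\bigr)\qquad(|\zeta|\le4).
\end{equation}

\subsection{Upper bound for the radius of convergence}

\begin{pf}{Theorem \ref{thm;radius}(ii)}
The function $\hat t'(\zeta)=(1+2e^\zeta)/\tau$ vanishes at $-\log2+i\pi$, a point of modulus less than $4$. Fix a sufficiently small absolute $\delta$. By \eqref{eq;curve}, Cauchy's estimate and Rouch\'e's theorem, $a'$ has a zero $\zeta_1$ with $|\zeta_1|<4$. By \eqref{eq;Psi2}, $\Psi(\zeta_1)\ne0$.

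We have $|a(\zeta)|\le T/M$ for $|\zeta|<5$. Suppose that the Taylor series of $V$ had radius of convergence greater than $T/M$. By the identity theorem, its sum would satisfy \eqref{eq;Psi} on all of $|\zeta|<5$. This is impossible at $\zeta_1$. The radius is therefore at most $T/M\le Cr$.
\end{pf}

\subsection{Lower bounds for the error constants}

\begin{pf}{the lower bounds in Theorems \ref{thm;value} and \ref{thm;plan}}
We begin with the exponential bounds. Since $\hat t'(0)\ne0$, for small $\delta$ the functions $\hat t$ and $t$ have local inverses $\hat\zeta(t)$ and $\zeta(t)$, vanishing at $0$, on a disc about $t=0$ of absolute radius. On that disc, $\zeta(t)=\hat\zeta(t)+O(\delta)$. Put $y(t)=2e^{\hat\zeta(t)}$. Then
\begin{equation*}
y(0)=2,\qquad \frac{dy}{dt}=\frac{\tau y}{1+y}.
\end{equation*}
Up to an affine change of variable, $y$ is the Wright $\omega$ function \cite{CJ}. By \eqref{eq;Psi}, \eqref{eq;Psi2} and \eqref{eq;curve}, near $t=0$ we have
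\begin{align}
V'''(t/M)&=-\frac{2\tau^3M^3}{9n^2}\Bigl(\frac{y}{(1+y)^3}+O(\delta)\Bigr),\label{eq;low1}\\
\pi_l(t/M)-\pi_l(0)&=(-1)^l\frac2{3nW}\bigl(y-2+O(\delta)\bigr),\label{eq;low2}
\end{align}
where $\pi_l(a)$ is the mass that $\rho(a)m$ gives to the path edge $l$. The error terms are holomorphic and $O(\delta)$ on a disc of absolute radius. Hence their derivatives at $0$ of order at most $k$ are bounded by $C_k\delta$.

No derivative of $y$ or of $y/(1+y)^3$ vanishes at $t=0$. Indeed, for a polynomial $p$ and an integer $d\ge0$,
\begin{equation*}
\frac1\tau\frac d{dt}\,\frac{y\,p(y)}{(1+y)^d}=\frac{y\,\tilde p(y)}{(1+y)^{d+2}},\qquad \tilde p=(1+y)(p+yp')-d\,yp .
\end{equation*}
Starting from $p=1$, every polynomial obtained in this way has integer coefficients and constant term $1$. Its value at $y=2$ is therefore odd.

Given $k$, choose $\delta$ small in terms of $k$, and then $L$ large. Differentiate \eqref{eq;low1} $k-3$ times. Differentiate \eqref{eq;low2} $k$ times and sum the absolute values over the $2n-1$ path edges. We obtain
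\begin{equation}\label{eq;lowk}
|V^{(k)}(0)|\ge C_k^{-1}M^kn^{-2}\quad(k\ge3),\qquad \|\rho^{(k)}(0)\|_{L^1(m)}\ge C_k^{-1}M^kn^{-1}\quad(k\ge2).
\end{equation}
Since $M\asymp r^{-1}$ and $n\asymp N$, \eqref{eq;coef} gives the exponential lower bounds.

For the three polynomial bounds we use a simpler example. Let $n=\lfloor e^L\rfloor$, let $\mu_1=\mu_2$ be uniform on $n$ points, and let $c$ equal $0$ on the diagonal and $\log(n-1)$ elsewhere. Then $\rho^*=\frac n2e^{-c}$, and each row and column puts half of its mass on the diagonal. We have $\ell^*=L+O(1)$ on the diagonal and $\ell^*=O(1)$ elsewhere. Thus both $f_a/\rho^*$ and $H(\ell^*)$ equal $L^2/2+O(L)$ on the diagonal and $O(L)$ elsewhere.

The function $\int H(\ell^*)\rho^*\,dm-H(\ell^*)$ solves the linearization of \eqref{eq;S} at $a=0$, so it equals $\dot\ell(0)$. Hence $|\dot\ell(0)|=L^2/4+O(L)$ everywhere. By \eqref{eq;V12},
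\begin{equation*}
V'(0)=\frac{L^2}4+O(L),\qquad V''(0)=-\frac{L^4}{16}+O(L^3),\qquad \|\rho'(0)\|_{L^1(m)}=\frac{L^2}4+O(L).
\end{equation*}
Together with \eqref{eq;coef}, this completes the proof.
\end{pf}

\begin{pf}{Corollary \ref{cor;barrier}}
Let $k=\max\{3,d+1\}$, and take data satisfying \eqref{eq;lowk}. By the bound on $V^{(k+1)}$ in Proposition~\ref{prop;der}, there is $\kappa_k\in(0,1)$, depending only on $k$, such that $|V^{(k)}|\ge C_k^{-1}r^{-k}N^{-2}$ on $[0,\kappa_kr]$.

Put $h=\kappa_kr/(k+1)$, and consider the $k$-th finite difference of $V-p$ at the points $h,2h,\dots,(k+1)h$. Since $\deg p<k$, it equals $h^kV^{(k)}(a)$ for some $a\in[0,\kappa_kr]$. Its modulus is thus at least $C_k^{-1}N^{-2}$. By assumption, its modulus is at most $2^kBr^s$. Therefore $B\ge C_k^{-1}r^{-s}N^{-2}$, which is the stated bound.
\end{pf}

\end{document}
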